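\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,float}
\usepackage[noadjust]{cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vin}{V_{\rm in}}
\newcommand{\Vout}{V_{\rm out}}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{Feasible Distributed Nonconvex Optimization under Uniform Regularity:
Round Complexity and a Sharp Locality Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

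\begin{abstract}
We study how many rounds of communication between neighbors a network of $I$
agents needs to solve a smooth nonconvex program with nonconvex coupling
constraints, to accuracy $\eps$ at \emph{every} agent. We assume bounded
blocks and gradients, a strictly feasible starting point, and an extended
Mangasarian--Fromovitz condition with normalized margin $\rho$. Message size
and local computation are unrestricted. We give a feasible descent method whose
output is an $\eps$-KKT point and also satisfies Ekeland's inequality against
all feasible points. On \emph{every} connected network, its number of rounds is
optimal for the Ekeland guarantee up to logarithmic factors, over problems with
polynomially bounded curvature and inverse initial slack.

For $\eps$-KKT points, with unscaled residuals and $1/I\le\eps\le1/2$, we
determine the worst case over networks of maximum degree $\Delta\ge3$. Up to
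logarithmic factors it is $(I^{\gamma}/\eps)^{1/(1+\gamma)}$, where
$\gamma=\max\{0,1+\log_{\Delta-1}(1-\rho)\}$. Thus the dependence on the network
size is polylogarithmic exactly when $(\Delta-1)(1-\rho)\le1$. Linear programs
on trees already attain this worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{onsider} $I\ge3$ agents, placed at the nodes of a connected
graph $G=(V,E)$, who have to solve
\begin{equation}
\begin{array}{cl}
\underset{\bx}{\min} & U(\bx)\triangleq\sum_{l}f_l(\bx)\\[4pt]
\text{s.t.} & \left.\begin{array}{l}
g_j(\bx)\le0,\quad j=1,\ldots,m\\[2pt]
\bx\in\cK\triangleq\prod_{i\in V}\cK_i
\end{array}\right\}\triangleq\cX .
\end{array}\tag{$\mathcal P$}\label{eq:P}
\end{equation}
Agent $i$ controls the block $\bx_i\in\cK_i$. Each $f_l$ and $g_j$ is possibly
nonconvex and involves only agents that are adjacent to one another. Every
problem with a Cartesian set $\cK$ has this form once the agents that share a
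function are joined by edges.

Scutari, Facchinei, Lampariello, and Song \cite{NOVA} asked for methods for
\ref{eq:P} that are distributed and keep all iterates feasible. Their inner
convex approximation algorithm, NOVA, has both properties and converges
asymptotically. This leaves open how much communication the task requires, and
in particular whether it must grow with the network. We study this question
with accuracy required at every agent, since a small average residual allows
many agents to be far from stationarity.

Three lines of work bear on it: 1) convex approximation methods
\cite{NOVA,Ghost,LCPG}; 2) decay of sensitivity and overlapping decompositions
\cite{EDS,Schwarz,FOGD}; and 3) local graph algorithms \cite{KMW,GKM,Pot}. The
first solves a network-wide convex subproblem in each iteration. The second
relies on second-order sufficiency and linear independence conditions. The
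third treats packing and covering programs, or finitely many labels with a
bounded local potential. None of them tells what is possible under a Slater or
Mangasarian--Fromovitz condition, where the multipliers may grow with the
network.

We answer the question under a uniform, extended condition of this kind, with
margin $\rho$. The main results are the following.

\noindent i) We introduce a \emph{coordination radius} $R_G(\eps)$, which
depends only on $G$, $\rho$, and $\eps$. From a strictly feasible point, a
feasible descent method reaches in $R_G(\eps)+1$ rounds, up to logarithmic
factors, an $\eps$-KKT point that is also an $\eps$-Ekeland point
(Theorem~\ref{th:upper}). The latter is a global guarantee: no group of agents
can lower the cost by more than $O(\eps)$ per member.

\noindent ii) On every network, order $R_G(\eps)$ rounds are necessary for
$\eps$-Ekeland points, if curvature of order $I/\eps$ is allowed
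(Theorem~\ref{th:universal}). The upper bound depends only logarithmically on
the curvature, so the two match.

\noindent iii) For $\eps$-KKT points we find the exact exponents of $I$ and
$\eps$ in the worst case over networks of maximum degree $\Delta$
(Theorem~\ref{th:threshold}). For example, with $\Delta=3$ and fixed $\eps$,
polylogarithmically many rounds suffice when $\rho\ge1/2$, whereas about
$I^{0.37}$ are necessary and sufficient when $\rho=1/4$. The lower bound uses
linear programs, so nonconvexity adds at most logarithmic factors to this worst
case.

\noindent iv) If regularity holds only on $\cX$, as assumed in \cite{NOVA},
then $I-1$ rounds can be necessary on a path (Theorem~\ref{th:path}).

These results concern communication. Our method solves its local subproblems
globally, and they are nonconvex in general.

Sec.~\ref{sec:prelim} gives the assumptions and defines the radius.
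Sec.~\ref{sec:alg} presents the method, Sec.~\ref{sec:limits} the lower bounds
and the threshold, and Sec.~\ref{sec:concl} concludes. The proofs are in the
Appendix.

\section{Technical preliminaries and main idea}\label{sec:prelim}

We write $d(i,k)$ for the hop distance in $G$, $\nabla_i$ for the gradient with
respect to $\bx_i$, and $\|\bx\|_1\triangleq\sum_i\|\bx_i\|$, where $\|\cdot\|$
is Euclidean. Also, $[t]_+\triangleq\max\{t,0\}$. The agents involved in a
function form its \emph{scope}, which is a clique of $G$. The scope of $g_j$ is
$S_j$.

\smallskip
\noindent\textbf{Assumption 1.} For some $L\ge5$ and $H\ge1$:

\noindent A1) each $\cK_i$ is compact and convex, of diameter at most $L$;

\noindent A2) $U$ and all $g_j$ have $H$-Lipschitz gradients on $\cK$;

\noindent A3) on $\cK$, $\max_i\|\nabla_iU\|\le L$ and
$\sum_i\|\nabla_ig_j\|\le L$ for all $j$;

\noindent A4) a point $\bx^0\in\cK$ with $g_j(\bx^0)\le-1/H$ for all $j$ is
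given.

\smallskip
By A3, for all $\bx,\by\in\cK$,
\begin{equation}\label{eq:lip}
\begin{aligned}
|U(\bx)-U(\by)|&\le L\|\bx-\by\|_1,\\
|g_j(\bx)-g_j(\by)|&\le L\max_{i\in S_j}\|\bx_i-\by_i\|.
\end{aligned}
\end{equation}

\subsection{Regularity conditions}

\noindent\textbf{Assumption 2 (Margin $\rho\in(0,1)$).} For every $\bx\in\cK$
there is $\bz\in\cK$ such that, for all $j$ with $g_j(\bx)\ge-\rho$, the numbers
$a_{ji}\triangleq\nabla_ig_j(\bx)^T(\bz_i-\bx_i)$ satisfy

\noindent B1) $\min\{g_j(\bx),0\}+\sum_ia_{ji}\le-\rho$;

\noindent B2) $\sum_i[-a_{ji}]_+\le1$.

\smallskip
This is a quantitative form of the extended Mangasarian--Fromovitz constraint
qualification (see, e.g., \cite{Ghost}). Condition B2 fixes the scale in which
$\rho$ is measured. It is automatic if the constraints are scaled so that
$\sum_i\|\nabla_ig_j\|\operatorname{diam}\cK_i\le1$ on $\cK$. Two cases in which
B1 holds are the following.

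\noindent\emph{Example \#1$-$Convex constraints.} Take for $\bz$ a Slater
point with $g_j(\bz)\le-\rho$ for all $j$.

\noindent\emph{Example \#2$-$Indefinite quadratic constraints.} If
$g_j(\bx)=\bx^T\mathbf A_j\bx-b_j$ with $b_j\ge\rho$, and $\mathbf0\in\cK$, take
$\bz=\mathbf0$. The left side of B1 is then at most
$-g_j(\bx)-2b_j\le-\rho$.

Throughout, $\alpha\triangleq1-\rho$ and the target accuracy $\eps$ lies in
$(0,1/2]$. Hidden constants depend only on $L$, $\rho$, and, where it appears,
$\Delta$.

\subsection{Solution concepts and communication model}

Let $\cL(\bx,\boldsymbol\mu)\triangleq U(\bx)+\sum_j\mu_jg_j(\bx)$, and let
$P_{\cK_i}$ be the Euclidean projection onto $\cK_i$.

\begin{definition}
A point $\bx\in\cX$ is an \emph{$\eps$-KKT point} if there exists
$\boldsymbol\mu\ge\mathbf0$ such that
\begin{align}
\|\bx_i-P_{\cK_i}(\bx_i-\nabla_i\cL(\bx,\boldsymbol\mu))\|&\le\eps
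\quad\forall i,\label{eq:stat}\\
\mu_j|g_j(\bx)|&\le\eps\quad\forall j.\label{eq:comp}
\end{align}
It is an \emph{$\eps$-Ekeland point} if
\begin{equation}\label{eq:eke}
U(\bx)\le U(\by)+\eps\|\by-\bx\|_1+\eps\quad\forall\by\in\cX.
\end{equation}
\end{definition}

Both notions require exact feasibility. Up to its last term, \eqref{eq:eke} is
the conclusion of Ekeland's principle \cite{Ekeland} in the norm
$\|\cdot\|_1$. It implies that no feasible change of $s$ blocks lowers $U$ by
more than $\eps(Ls+1)$.

We use the LOCAL model \cite{Linial} with known topology. All agents know $G$,
$L$, $H$, $\rho$, and $\eps$. Agent $i$ also knows $\cK_i$, $\bx_i^0$, and the
functions whose scope contains $i$. In a \emph{round}, each agent exchanges
arbitrary messages with its neighbors and performs arbitrary computations. At
the end it outputs its block. After $T$ rounds, this output depends only on the
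random bits and on the data held within distance $T$. An algorithm
\emph{finds} a point of a given type if it outputs one with probability greater
than $1/2$ on every instance under consideration.

\subsection{The coordination radius}

Suppose that a constraint at agent $i$ is violated by an amount $v$. Moving
toward $\bz$ repairs it, but can violate neighboring constraints, so that the
neighbors must move too. Assumption~2 lets the step shrink by a factor of about
$\alpha$ per hop. An agent $k$ then moves by about $\alpha^{d(i,k)}v$. This
suggests defining, for $\sigma\in\mathbb R_+^V$ and $Q\subseteq V$,
\[
\cost(\sigma,Q)\triangleq\sum_{k\in V}\max_{i\in Q}\alpha^{d(i,k)}\sigma_i,
\qquad \sigma(Q)\triangleq\sum_{i\in Q}\sigma_i,
\]
with $\cost(\sigma,\emptyset)=0$. The cost is subadditive in $Q$ and is at
least $\sigma(Q)$. We say that $Q$ \emph{separates} $A$ from $B$ if it meets
every path from $A$ to $B$, endpoints included.

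\begin{definition}
For $\theta>0$, a \emph{$\theta$-link} consists of a nonzero
$\sigma\in\mathbb R_+^V$ and nonempty sets $A,B\subseteq V$ such that
\[
\cost(\sigma,Q)\ge\theta\,\sigma(V)
\]
for every $Q$ that separates $A$ from $B$. The \emph{coordination radius}
$R_G(\theta)$ is the largest value of $d(A,B)$ over all $\theta$-links, or zero
if there is none.
\end{definition}

Think of $\sigma_i$ as the displacement of agent $i$ in a joint move. At
accuracy $\eps$, the move matters only if it gains about $\eps\sigma(V)$. If it
can be cut in two and repaired for less than this, the parts can be considered
separately. A link is a move that admits no such cut. Our results show that
links are, up to logarithmic factors, the only obstruction to computing Ekeland
points locally.

\section{Algorithmic framework}\label{sec:alg}

The method runs in $\chi\triangleq\lfloor\log_2I\rfloor+1$ stages. Given an
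integer $R\ge R_G(\eps)$, set
\begin{equation}\label{eq:par}
\begin{gathered}
\delta=\frac{\eps}{2\chi},\quad
\eta=\frac{\alpha\rho}{4\ln I},\quad
\zeta=\frac{\rho\,\eps^4}{320L^4I^2H},\\
\xi=\frac{\eta\zeta}{13L^2I\chi^2},\quad
\kappa=\Big\lceil\frac{196L^3\chi}{\eta}\Big\rceil,\quad
w=\kappa(R+2),\\
\bar n=\Big\lceil\log_2\frac{LI}{\xi}\Big\rceil,\quad
r=(\bar n+1)w+\Big\lceil\frac2\rho\ln\frac{4L^4}{\eta\xi}\Big\rceil.
\end{gathered}
\end{equation}
Stage $\nu$ uses the slightly tightened feasible set
\[
\cX_\nu\triangleq\{\bx\in\cK:\ g_j(\bx)\le-(\chi-\nu)\xi\ \ \forall j\}.
\]
Since $\chi\xi\le\min\{\eta,1/H\}$, we have
$\bx^0\in\cX_0\subseteq\cdots\subseteq\cX_\chi=\cX$.

Partition $V$ into clusters of diameter $O(r\log I)$ in $G$, colored
$1,\ldots,\chi$, so that clusters of equal color are more than $2r+1$ hops
apart. Such a partition is standard \cite{LS}. Among the agents available for
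the current color, grow a ball in steps of $2r+1$ until a step fails to double
its population. Make the inner ball a cluster, postpone the last shell to later
colors, and repeat. Each color takes more than half of the remaining agents.

\begin{algorithm}[t]
\textbf{Data}: $\bx^0$, the parameters \eqref{eq:par}, and the clusters. Set
$\lambda_i^0=L$ for all $i$, and $\nu=1$.

(\texttt{S.1}) Set $\lambda_i^\nu=\delta$ if $i$ has color $\nu$, and
$\lambda_i^\nu=\lambda_i^{\nu-1}+\delta$ otherwise.

(\texttt{S.2}) In parallel for all clusters $C$ of color $\nu$, minimize
\[
\Phi_\nu(\by)\triangleq U(\by)+\sum_i\lambda_i^\nu\|\by_i-\bx_i^{\nu-1}\|
\]
over the $\by\in\cX_\nu$ that agree with $\bx^{\nu-1}$ outside
$C^+\triangleq\{i:d(i,C)\le r\}$.

(\texttt{S.3}) Let $\bx^\nu$ equal the respective minimizer on each $C^+$, and
$\bx^{\nu-1}$ elsewhere.

(\texttt{S.4}) If $\nu=\chi$: \texttt{STOP}. Otherwise increase $\nu$ by one and
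return to (\texttt{S.1}).
\caption{Feasible cluster descent for \ref{eq:P}.}\label{alg}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $G$ be any connected graph, and let Assumptions 1 and 2 hold. Then
Algorithm~\ref{alg} has the following properties.

\noindent(a) Every $\bx^\nu$ is feasible, and $U(\bx^\nu)\le U(\bx^{\nu-1})$.

\noindent(b) The output $\bx^\chi$ is both an $\eps$-KKT point and an
$\eps$-Ekeland point.

\noindent(c) With $R=R_G(\eps)$, the number of rounds is
\[
O\big((R_G(\eps)+1)\log^4I\,\log(IH/\eps)\big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Discussion of Algorithm \ref{alg}}

\subsubsection{On the weights}
The weight $\lambda_i^\nu$ is a price that agent $i$ pays for moving. At the
initial price $L$, no move is profitable. Stage $\nu$ lowers the price on one
color class and raises it by $\delta$ everywhere else. This increase pays for
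cutting off the distant part of any move, so local subproblems suffice. After
the last stage, all prices are at most $\eps/2$.

\subsubsection{On the subproblems}
If \ref{eq:P} is convex, so are the subproblems. In general they are not. Some
global optimization is inherent in \eqref{eq:eke}, even when only one agent has
a nonconstant cost. The method outputs a primal point; it does not compute the
multipliers in \eqref{eq:stat}.

\subsubsection{Comparison with NOVA}
Take $U(\bx)=-x_1-\sum_{i<I}x_ix_{i+1}$ on $[0,1]^I$, with $\bx^0=\mathbf0$, no
further constraints, and $G$ a path. A separable, strongly convex approximation
with the correct gradient does not move a block whose partial derivative
vanishes. Hence the $\nu$th iterate of NOVA has $x_i=0$ for $i>\nu$, for all
such approximations and all step-sizes. For $\eps<1/2$, induction on $i$ shows
that an $\eps$-KKT point has $x_i\ge1-\eps$ for all $i$. So NOVA needs at least
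$I$ iterations. On a path $R_G(\eps)=O(1/\eps)$ [cf.\ \eqref{eq:layer}], and
Algorithm~\ref{alg} needs $O(\eps^{-1}\log^5(I/\eps))$ rounds.

\subsection{Related works}

\noindent$-$\emph{Local potential problems:} The closest work is that of Balliu
et al.\ \cite{Pot}. For finite label sets and bounded degree, they compute
locally optimal labelings in polylogarithmically many rounds. Optimizing over
clusters in phases, while demanding a larger gain per change in each later
phase, is their idea, and our increasing weights are a version of it. Their
bounds depend on the size of the local potential, so they do not cover hard
constraints with unbounded multipliers. Their polynomial lower bound uses
unbounded degrees, whereas ours holds on trees of maximum degree three.

\noindent$-$\emph{Graph-structured programs:} Shin, Anitescu, and Zavala
\cite{EDS} prove exponential decay of sensitivity near a solution that
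satisfies strong second-order sufficiency and linear independence. Decay of
this kind underlies the methods of \cite{Schwarz,FOGD}; see \cite{DMS} for a
message-passing approach. We use neither condition, and the starting point may
be far from any solution.

\noindent$-$\emph{Other ingredients:} Increasing constraint levels appear in
\cite{LCPG}. Lemma~\ref{lem:repair} is a weighted form of Robinson's error bound
\cite{Robinson}. The aim of matching bounds on each individual network follows
\cite{HWZ}, which treats graph problems under bandwidth limits.

\section{Limits of distributed implementation}\label{sec:limits}

\subsection{A lower bound on every network}

\begin{theorem}\label{th:universal}
Let $G$ be any connected graph and let $H\ge I/(\rho\eps)$. An algorithm that
finds an $\eps$-Ekeland point of every problem on $G$ satisfying Assumptions 1
and 2 needs at least $\alpha R_G(\eps)/28-2$ rounds.
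\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

When $H$ is also bounded by a polynomial in $I/\eps$, Theorems~\ref{th:upper}
and \ref{th:universal} determine the round complexity of Ekeland points on each
network, up to an additive constant and a factor $O(\log^5(I/\eps))$.

\subsection{The threshold for KKT points}

\begin{theorem}\label{th:threshold}
Let $\Delta\ge3$, $H\ge1/\rho$, $1/I\le\eps\le1/2$, and
\[
\gamma\triangleq\max\Big\{0,\
\frac{\ln((\Delta-1)(1-\rho))}{\ln(\Delta-1)}\Big\}.
\]
There is $c>0$, depending only on $\Delta$ and $\rho$, such that the following
hold for problems satisfying Assumptions 1 and 2.

\noindent(a) If $G$ has maximum degree at most $\Delta$, then
\[
R_G(\eps)=O\big((I^\gamma/\eps)^{1/(1+\gamma)}\log I\big).
\]
Hence Algorithm~\ref{alg} finds an $\eps$-KKT point in
$O\big((I^\gamma/\eps)^{1/(1+\gamma)}\log^6(IH)\big)$ rounds.

\noindent(b) There is a tree with $I$ nodes and maximum degree at most $\Delta$
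on which finding $\eps$-KKT points of linear programs takes at least
$c\,(I^\gamma/\eps)^{1/(1+\gamma)}-2$ rounds.

\noindent(c) Even if \eqref{eq:comp} is dropped from the definition, at least
$c\,(I^\gamma/\eps)^{1/(2+\gamma)}-2$ rounds are needed on some such tree, for
linear objectives and convex quadratic constraints.
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

For fixed $\eps$ and polynomially bounded $H$, the worst-case complexity is
therefore at most polylogarithmic in $I$ if and only if
\[
(\Delta-1)(1-\rho)\le1.
\]
Beyond this threshold, the number of agents reached by a repair can grow faster
than their steps shrink. Bounded costs then add up to polynomially large
multipliers, which make a long chain of agents move as a rigid body. The
exponent $\gamma/(1+\gamma)$ is always below $1/2$ and tends to $1/2$ as
$\rho\to0$. By (c), weakening the complementarity requirement does not move the
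threshold.

\subsection{Regularity on the feasible set only}

Although all our iterates are feasible, Assumption~2 also concerns infeasible
points. It cannot be restricted to $\cX$.

\begin{theorem}\label{th:path}
Let $G$ be a path, $\rho=1/16$, $H\ge3$, and $\eps\le1/10$. If Assumption~1
holds and Assumption~2 is required only at $\bx\in\cX$, then finding an
$\eps$-KKT point takes at least $I-1$ rounds in the worst case.
\end{theorem}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

Under Assumptions 1 and 2, the communication needed by feasible distributed
methods is governed by the competition between the growth of the network and
the margin of the constraints. Up to logarithmic factors, we determined it on
every network for Ekeland points (allowing polynomial curvature), and in the
worst case over bounded-degree networks for KKT points. We have not shown that
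$R_G(\eps)$ is a lower bound for KKT points on each individual network. Our
lower bounds also do not address residuals that are scaled by the size of the
multipliers.

\appendix

\subsection{Intermediate results}

The first lemma finds a cheap separator inside any thick annulus.

\begin{lemma}\label{lem:cut}
Let $\theta>0$, let $R\ge R_G(\theta)$, $\kappa\ge1$, and $a\ge0$ be integers,
and put $w=\kappa(R+2)$. Let $\sigma\in\mathbb R_+^V$, and let $h=d(\cdot,B)$
for a nonempty $B\subseteq V$. Then some $Q\subseteq\{a\le h<a+w\}$ separates
$\{h\le a\}$ from $\{h\ge a+w-1\}$ and satisfies
\[
\cost(\sigma,Q)\le(\theta/\kappa)\,\sigma(\{h\ge a\}).
\]
Consequently,
\begin{equation}\label{eq:scale}
R_G(\theta')\le\kappa(R_G(\theta)+2)\quad\text{if }\theta'>\theta/\kappa.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Split $\{a\le h<a+w\}$ into $\kappa$ annuli of the form
$\{a'\le h\le a'+R+1\}$, and let $Z$ be one of least $\sigma$-mass. If
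$\sigma(Z)=0$, take $Q=Z$. If the outer layer of $Z$ is empty, take
$Q=\emptyset$.

Otherwise the inner and outer layers of $Z$ are more than $R_G(\theta)$ apart.
With the restriction of $\sigma$ to $Z$, they therefore do not form a
$\theta$-link. Hence some $Q'$ separates them and has
$\cost(\sigma,Q'\cap Z)<\theta\sigma(Z)$. Every path from $\{h\le a\}$ to
$\{h\ge a+w-1\}$ contains a subpath that joins the two layers within $Z$. So
$Q=Q'\cap Z$ has the stated properties.

For \eqref{eq:scale}, take $R=R_G(\theta)$ and suppose that a $\theta'$-link
$(\sigma,A,B)$ has $d(A,B)\ge w$. The first part, with $a=0$, gives a separator
of cost less than $\theta'\sigma(V)$, a contradiction.
\end{IEEEproof}

\smallskip
The next lemma restores feasibility. Put $\beta\triangleq\alpha+2\eta$, so that
$\beta\le1-\rho/2$. If $n\ge(2/\rho)\ln I$, then $\beta^n\le1/I$. For smaller
$n$, $(\beta/\alpha)^n\le\exp(2\eta n/\alpha)\le e$. Therefore
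\begin{equation}\label{eq:env}
\sum_{k}\max_{i\in Q}\beta^{d(i,k)}\sigma_i\le4\cost(\sigma,Q).
\end{equation}

\begin{lemma}\label{lem:repair}
Let Assumptions 1 and 2 hold. Let $\omega_i>0$ satisfy
$\omega_i\ge\beta\omega_k$ for all adjacent $i,k$, and put
$\bar\omega_j=\max_{i\in S_j}\omega_i$. Suppose that $s\in[0,\eta]$,
$\by\in\cK$, and $g_j(\by)\le-s+\bar\omega_j$ for all $j$. Then some
$\bp\in\cK$ satisfies
\[
g_j(\bp)\le-s\ \ \forall j,\qquad
\|\bp_i-\by_i\|\le(2L/\eta)\,\omega_i\ \ \forall i.
\]
\end{lemma}
\begin{IEEEproof}
Let $\psi(\bx)=\max_j[g_j(\bx)+s]_+/\bar\omega_j$ and
$\|\be\|_\omega=\max_i\|\be_i\|/\omega_i$. Let $\bp$ minimize
\[
\psi(\bx)+\frac{\eta}{2L}\|\bx-\by\|_\omega
\]
over $\cK$. Since $\psi(\by)\le1$, we have $\|\bp-\by\|_\omega\le2L/\eta$.

Suppose that $\psi(\bp)>0$. Take $\bz$ from Assumption~2 at $\bp$, and put
$\be_i=\omega_i(\bz_i-\bp_i)$. As $\cK$ is a product of convex sets,
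$\bp+t\be\in\cK$ for small $t>0$. Also $\|\be\|_\omega\le L$. An index $j$ that
attains the maximum in $\psi(\bp)$ has $g_j(\bp)>-\eta\ge-\rho$. Since $S_j$ is
a clique, $\omega_i\ge\beta\bar\omega_j$ on $S_j$. By B1 and B2,
\begin{align*}
\nabla g_j(\bp)^T\be
&=\bar\omega_j\sum_{i\in S_j}a_{ji}
-\sum_{i\in S_j}(\bar\omega_j-\omega_i)a_{ji}\\
&\le\bar\omega_j(-\rho+\eta+1-\beta)=-\eta\,\bar\omega_j.
\end{align*}
The minimized function thus has directional derivative at most
$-\eta+\eta/2<0$ along $\be$. This contradiction gives $\psi(\bp)=0$.
\end{IEEEproof}

\smallskip
The last lemma turns Ekeland's inequality into multipliers.

\begin{lemma}\label{lem:kkt}
Let Assumptions 1 and 2 hold, and let $\zeta$ be as in \eqref{eq:par}. If
$\bx\in\cX$ satisfies
\begin{equation}\label{eq:strong}
U(\bx)\le U(\by)+\tfrac\eps2\|\by-\bx\|_1+\zeta\quad\forall\by\in\cX,
\end{equation}
then $\bx$ is an $\eps$-KKT point.
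\end{lemma}
\begin{IEEEproof}
Put $\lambda=\eps/2$, $\tau=\rho\lambda^2/(10L^4I^2H)$, and
$u=HL^2I\tau/\rho$. Then $\zeta=\tau\lambda^2/2$, $u\le1$, and
$L^2\tau\le\rho/2$. Let $J=\{j:g_j(\bx)\ge-L^2\tau\}$. By B1, some
$\bar\be\in\cK-\bx$ has $\nabla g_j(\bx)^T\bar\be\le-\rho/2$ for all $j\in J$.
The function $\psi(\be)=\nabla U(\bx)^T\be+\lambda\|\be\|_1$ is convex, and
$|\psi|\le2L^2I$ on $\cK-\bx$.

Take $\be\in\cK-\bx$ with $\nabla g_j(\bx)^T\be\le0$ for all $j\in J$, and let
$\by=\bx+\tau((1-u)\be+u\bar\be)\in\cK$. For $j\in J$, A2 gives
\[
g_j(\by)\le-\tau u\rho/2+HL^2I\tau^2/2=0.
\]
For $j\notin J$, \eqref{eq:lip} gives $g_j(\by)<0$. So \eqref{eq:strong}
applies to $\by$ and yields
\[
-\zeta\le\tau\psi(\be)+4L^2Iu\tau+HL^2I\tau^2/2.
\]
Hence $\psi(\be)\ge-\zeta/\tau-5L^4I^2H\tau/\rho=-\lambda^2$.

The point $\bar\be$ is a Slater point for these linear constraints. By convex
duality there is $\boldsymbol\mu\ge\mathbf0$, supported on $J$, with
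\begin{equation}\label{eq:dual}
\nabla_{\bx}\cL(\bx,\boldsymbol\mu)^T\be+\lambda\|\be\|_1\ge-\lambda^2
\quad\forall\be\in\cK-\bx.
\end{equation}
Taking $\be=\bar\be$ gives $\sum_j\mu_j\le6L^2I/\rho$. Thus
$\mu_j|g_j(\bx)|\le6L^4I\tau/\rho\le\eps$, which is \eqref{eq:comp}.

Finally, let $\be$ have the single nonzero block
$\be_i=P_{\cK_i}(\bx_i-\nabla_i\cL)-\bx_i$. The projection inequality gives
$\nabla_i\cL^T\be_i\le-\|\be_i\|^2$. By \eqref{eq:dual},
$\|\be_i\|^2\le\lambda\|\be_i\|+\lambda^2$, so $\|\be_i\|\le2\lambda=\eps$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:upper}}

\noindent\textbf{Proof of statement (a).} The sets $C^+$ of one color are
disjoint and mutually nonadjacent, so each scope meets at most one of them. The
subproblems of a stage are therefore independent. By induction
$\bx^{\nu-1}\in\cX_{\nu-1}\subseteq\cX_\nu$, so they have minimizers. Moreover,
$\bx^\nu$ minimizes $\Phi_\nu$ over
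\[
\mathcal Y_\nu\triangleq\{\by\in\cX_\nu:\
\by_i=\bx_i^{\nu-1}\text{ if }d(i,B_\nu)>r\},
\]
where $B_\nu$ is the set of agents of color $\nu$. In particular,
$\bx^\nu\in\cX_\nu$ and $U(\bx^\nu)\le\Phi_\nu(\bx^\nu)\le U(\bx^{\nu-1})$.

\smallskip
\noindent\textbf{Proof of statement (b).} We show by induction that, for all
$\by\in\cX$,
\begin{equation}\label{eq:inv}
U(\bx^\nu)\le U(\by)+\sum_i\lambda_i^\nu\|\by_i-\bx_i^\nu\|+\nu\zeta/\chi.
\end{equation}
Since $\lambda_i^\chi\le\chi\delta=\eps/2$, the case $\nu=\chi$ gives
\eqref{eq:strong}. This implies \eqref{eq:eke} and, by Lemma~\ref{lem:kkt}, the
KKT property.

For $\nu=0$, \eqref{eq:inv} follows from \eqref{eq:lip}. Assume it for
$\nu-1$. If $B_\nu=\emptyset$, the step is immediate, so let
$B_\nu\ne\emptyset$. Fix $\by\in\cX$. By the triangle inequality it suffices to
prove
\begin{equation}\label{eq:goal}
\Phi_\nu(\bx^\nu)\le\Phi_\nu(\by)+\nu\zeta/\chi.
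\end{equation}
Write $\bx=\bx^{\nu-1}$, $\sigma_i=\|\by_i-\bx_i\|$, and $h=d(\cdot,B_\nu)$.

\emph{Step 1: Choosing a cut.} Let $T_n=\sigma(\{h\ge1+nw\})$, so that
$T_0\le LI$. Some $n\in\{0,\ldots,\bar n\}$ satisfies $T_n\le2T_{n+1}+\xi$.
Indeed, if no $n<\bar n$ does, then $T_{\bar n}\le2^{-\bar n}LI\le\xi$, and
$n=\bar n$ does. Lemma~\ref{lem:cut} with $\theta=\eps$ and $a=1+nw$ gives a set
$Q$, disjoint from $B_\nu$, with
\begin{equation}\label{eq:cheap}
\cost(\sigma,Q)\le(\eps/\kappa)(2T_{n+1}+\xi).
\end{equation}
Let $\Vin$ be the set of agents reachable from $B_\nu$ by paths that avoid $Q$,
and let $\Vout=V\setminus(\Vin\cup Q)$. No edge joins $\Vin$ to $\Vout$. Also
$B_\nu\subseteq\Vin$ and $\Vin\cup Q\subseteq\{h\le(n+1)w\}$, so
$\sigma(\Vout)\ge T_{n+1}$.

\emph{Step 2: Splitting the move.} Let $\by^{\rm in}$, $\by^{\rm out}$, and
$\by'$ equal $\by$ on $\Vin$, on $\Vout$, and on $\Vin\cup\Vout$, respectively,
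and equal $\bx$ elsewhere. No scope meets both $\Vin$ and $\Vout$. Summing over
the $f_l$ and using \eqref{eq:lip}, we get
\begin{equation}\label{eq:split}
\begin{aligned}
U(\by^{\rm in})+U(\by^{\rm out})&=U(\by')+U(\bx)\\
&\le U(\by)+U(\bx)+L\sigma(Q).
\end{aligned}
\end{equation}

\emph{Step 3: Repairing both parts.} Put $v_i=\chi\xi$ on $\Vin$ and
$v_i=\chi\xi+L\sigma_i$ on $Q$, and let
\[
\omega_k=\max_{i\in\Vin\cup Q}\beta^{d(i,k)}v_i.
\]
These weights are admissible in Lemma~\ref{lem:repair}. Let
$s=(\chi-\nu+1)\xi\le\chi\xi\le\eta$. If $S_j$ misses $\Vin$, then
$g_j(\by^{\rm in})=g_j(\bx)\le-s$. Otherwise $S_j\subseteq\Vin\cup Q$, and on
$S_j$ the points $\by^{\rm in}$ and $\by$ differ only in $Q$. Then
\eqref{eq:lip} gives
\[
g_j(\by^{\rm in})\le L\max_{i\in S_j\cap Q}\sigma_i\le-s+\bar\omega_j,
\]
where an empty maximum is zero. In the same way,
$g_j(\by^{\rm out})\le\bar\omega_j$ for all $j$. Applying
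Lemma~\ref{lem:repair} at the levels $s$ and $0$ yields $\bp\in\cX_{\nu-1}$ and
$\bq\in\cX$ with
\begin{equation}\label{eq:near}
\|\bp_k-\by_k^{\rm in}\|,\ \|\bq_k-\by_k^{\rm out}\|\le(2L/\eta)\,\omega_k
\quad\forall k.
\end{equation}

If $h(k)>r$, then $\by_k^{\rm in}=\bx_k$. Since $v_i\le2L^2$, the choice of $r$
gives, for such $k$,
\[
\|\bp_k-\bx_k\|\le(4L^3/\eta)\,\beta^{\,r-(\bar n+1)w}\le\xi/L.
\]
Reset all these blocks of $\bp$ to $\bx_k$. This preserves \eqref{eq:near} and
raises each $g_j$ by at most $\xi$. So now $\bp\in\mathcal Y_\nu$. By
\eqref{eq:env} and \eqref{eq:near}, both $\|\bp-\by^{\rm in}\|_1$ and
$\|\bq-\by^{\rm out}\|_1$ are at most
\[
D\triangleq(2L/\eta)\big(I\chi\xi+4L\cost(\sigma,Q)\big).
\]

\emph{Step 4: Comparing costs.} All the $\lambda_i^\nu$ and $\lambda_i^{\nu-1}$
are at most $2L$. Since $\bp\in\mathcal Y_\nu$,
\[
\Phi_\nu(\bx^\nu)\le\Phi_\nu(\bp)\le
U(\by^{\rm in})+\sum_{i\in\Vin}\lambda_i^\nu\sigma_i+3LD.
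\]
On $\Vout$ we have $\lambda_i^{\nu-1}=\lambda_i^\nu-\delta$. The induction
hypothesis at $\bq$ therefore gives
\begin{align*}
U(\bx)\le{}&U(\by^{\rm out})+\sum_{i\in\Vout}\lambda_i^\nu\sigma_i
-\delta T_{n+1}\\
&+3LD+(\nu-1)\zeta/\chi.
\end{align*}
Adding the two inequalities and using \eqref{eq:split},
\begin{align*}
\Phi_\nu(\bx^\nu)\le{}&\Phi_\nu(\by)+(\nu-1)\zeta/\chi\\
&+L\sigma(Q)+6LD-\delta T_{n+1}.
\end{align*}
By the choice of $\kappa$, $49L^3\eps/(\eta\kappa)\le\delta/2$. Hence
\eqref{eq:cheap} gives
\begin{align*}
L\sigma(Q)+6LD
&\le\frac{49L^3}{\eta}\cost(\sigma,Q)+\frac{12L^2I\chi\xi}{\eta}\\
&\le\delta T_{n+1}+\frac{13L^2I\chi\xi}{\eta}
=\delta T_{n+1}+\frac\zeta\chi.
\end{align*}
This proves \eqref{eq:goal}.

\smallskip
\noindent\textbf{Proof of statement (c).} The clusters depend only on commonly
known quantities. In each stage, one agent per cluster collects the data of
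$C^+$ and of its neighbors, and sends back the minimizer. This takes
$O(r\log I)$ rounds. There are $O(\log I)$ stages, and \eqref{eq:par} gives
$r=O((R+1)\log^2I\,\log(IH/\eps))$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:universal}}

\noindent\textbf{A family of instances.} The following family is also used in
Appendix D. Agent $i$ controls $t_i\in[-1,1]$ and a scalar $u_i$ in a closed
subinterval of $[-2,2]$ containing $0$. The objective is $U=\sum_it_i$. Each
constraint has one of the forms
\begin{align}
\alpha t_i-t_k&\le0,\quad\{i,k\}\in E,\label{eq:lever}\\
\phi(\mathbf u)-t_i&\le0,\quad\text{where }\phi\le\alpha\text{ on }\cK.
\label{eq:sig}
\end{align}
The starting point $\mathbf t=\mathbf1$, $\mathbf u=\mathbf0$ has slack at least
$\rho$, so A4 holds when $H\ge1/\rho$.

To verify Assumption~2, obtain $\bz$ by keeping $\mathbf u$ and increasing each
$t_i$ by $1-[t_i]_+$. Each constraint has at most one negative $a_{ji}$, and it
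is at least $-1$. This is B2. For \eqref{eq:lever},
\[
a_{ji}+a_{jk}=-\rho+[t_k]_+-[\alpha t_i]_+\le-\rho+[-g_j]_+,
\]
which is B1. For \eqref{eq:sig}, the left side of B1 is at most $-1$ if
$t_i\le0$, and at most $\phi-1\le-\rho$ otherwise.

\smallskip
\noindent\textbf{The reduction.} By \eqref{eq:scale} with
$\kappa=\lceil27/\alpha\rceil$, we have
$R_G(26\eps/\alpha)\ge\alpha R_G(\eps)/28-2$. It thus suffices to show that
$d(A,B)$ rounds are needed for every $(26\eps/\alpha)$-link $(\sigma,A,B)$.

Scale $\sigma$ so that $\max_i\sigma_i=1$, and then replace all entries below
$\eps/I$ by zero. This lowers each cost by at most $\eps\le\eps\sigma(V)$, so
the result is a $(25\eps/\alpha)$-link. Let $S$ be its support.

For $s\in\{-1,1\}$, define an instance as follows. Let
$u_i\in[-\sigma_i,\sigma_i]$, and write $\hat u_i=u_i/\sigma_i$ for $i\in S$.
Impose \eqref{eq:lever} in both directions on every edge, together with
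\begin{align*}
\tfrac\alpha2\sigma_i(1-s\hat u_i)&\le t_i&&\text{for }i\in A\cap S,\\
\tfrac\alpha2\sigma_i(1-\hat u_i\hat u_k)&\le t_i&&
\text{for adjacent }i,k\in S,\ \sigma_i\le\sigma_k.
\end{align*}
These have the form \eqref{eq:sig}. Their derivatives in $u_i$ and $u_k$ are at
most $1/2$ in absolute value, and their Hessians have norm at most $I/\eps$. So
Assumption~1 holds. Only agents in $A$ hold data that depend on $s$.

Let $(\mathbf t,\mathbf u)$ be an $\eps$-Ekeland point of instance $s$. By
\eqref{eq:lever}, $t_k\ge\alpha^2t_k$, so $t_k\ge0$. Also
$t_k\ge\alpha^{d(i,k)}t_i$ for all $i,k$. The point $(\mathbf0,s\sigma)$ is
feasible and has zero objective value. Hence \eqref{eq:eke} gives
\[
\sum_it_i\le\eps\Big(\sum_it_i+2\sigma(V)\Big)+\eps.
\]
As $\sigma(V)\ge1$ and $\eps\le1/2$, we get $\sum_it_i\le6\eps\sigma(V)$. The
set $Q_s=\{i:t_i\ge\alpha\sigma_i/2\}$ contains $V\setminus S$ and satisfies
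\[
\cost(\sigma,Q_s)\le\frac2\alpha\sum_kt_k\le\frac{12\eps}{\alpha}\sigma(V).
\]
Consider a path that starts in $A$ and avoids $Q_s$. The constraints force
$s\hat u_i>0$ at its first node and $\hat u_i\hat u_k>0$ on each of its edges.
So $u_i$ has the sign of $s$ at its last node.

Suppose that an algorithm uses fewer than $d(A,B)$ rounds. Run it on both
instances with the same random bits. The two outputs coincide on $B$, and with
positive probability both are $\eps$-Ekeland points. In that event no path from
$A$ to $B$ avoids both $Q_1$ and $Q_{-1}$. Thus $Q_1\cup Q_{-1}$ is a separator
of cost at most $(24\eps/\alpha)\sigma(V)$. This is impossible for a
$(25\eps/\alpha)$-link.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:threshold}}

Put $b=\Delta-1$. Then $\gamma\in[0,1)$ and $b^\gamma=\max\{1,\alpha b\}$.

\smallskip
\noindent\textbf{Proof of statement (a).} Let $(\sigma,A,B)$ be an $\eps$-link
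with $d(A,B)=R\ge1$, and let $M_i=\sum_k\alpha^{d(i,k)}$. Each layer
$Q_t=\{i:d(i,A)=t\}$, $t=1,\ldots,R$, separates $A$ from $B$. Therefore
\begin{equation}\label{eq:layer}
\eps\sigma(V)\le\cost(\sigma,Q_t)\le\sigma(Q_t)\max_{i\in Q_t}M_i.
\end{equation}
Summing over $t$ gives $R\le\max_iM_i/\eps$ on any graph, which is $O(1/\eps)$
on a path.

For the bound in (a), let $\ell=\lceil\rho^{-1}\ln I\rceil$, and let $N_t$ be
the number of agents $k$ with $|d(k,A)-t|\le\ell$. Fix $i\in Q_t$. Agents more
than $\ell$ hops from $i$ contribute at most $1$ in total to $M_i$. For
$n\le\ell$, the number of agents exactly $n$ hops from $i$ is at most
\[
\min\{2b^n,N_t\}\le2b^{n(1-\gamma)}N_t^\gamma.
\]
Since $\alpha b^{1-\gamma}\le1$, we obtain $M_i\le1+2(\ell+1)N_t^\gamma$.

Now $\sum_tN_t\le(2\ell+1)I$ and $\sum_t\sigma(Q_t)\le\sigma(V)$. By Markov's
inequality, some $t$ has both $N_t\le3(2\ell+1)I/R$ and
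$\sigma(Q_t)\le3\sigma(V)/R$. For this $t$, \eqref{eq:layer} gives
$\eps=O((\ell/R)^{1+\gamma}I^\gamma)$, which is the bound on $R_G(\eps)$. The
round count follows from Theorem~\ref{th:upper}.

\smallskip
\noindent\textbf{Proof of statement (b).} Take a path of agents $1,\ldots,N$.
Give each of them one child, which is the root of a complete $b$-ary tree of
height $n$. This uses at most $2b^nN$ agents. Attach any remaining agents, as a
path without constraints, to agent $N$. The maximum degree is at most $\Delta$.
The integers $n$ and $N$ are chosen below.

We use the family of Appendix C, with $u_i\in[-2,2]$ for $i=1,\ldots,N$ and
$u_i=0$ otherwise. Impose \eqref{eq:lever} for each parent $i$ and child $k$,
with multiplier $\mu_k$. Let $u_0=s\in\{-1,1\}$ be a constant, and put
$D_i=u_i-u_{i-1}$ and $c_0=\alpha/4$. For $i=1,\ldots,N$, impose
\begin{equation}\label{eq:tv}
c_0D_i-t_i\le0,\qquad-c_0D_i-t_i\le0,
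\end{equation}
with multipliers $\mu_i^+$ and $\mu_i^-$. This linear program satisfies
Assumptions 1 and 2, and only agent $1$ knows $s$.

Consider an $\eps$-KKT point. The sets $\cK_i$ are boxes, so \eqref{eq:stat}
implies the following:
\begin{itemize}
\item[($*$)] if a variable exceeds its lower bound by more than $\eps$, the
derivative of $\cL$ in that variable is at most $\eps$.
\end{itemize}
Feasibility gives $t_k\ge0$ for agents $1,\ldots,N$ and all their descendants.
So at each node $k$ of the $b$-ary trees, ($*$) gives
\[
\mu_k\ge\tfrac12+\alpha\sum_{k'\text{ child of }k}\mu_{k'}.
\]
The multiplier at each root is therefore at least
$\frac12\max\{1,(\alpha b)^n\}=\frac12b^{\gamma n}$. Applying ($*$) to $t_i$,
\begin{equation}\label{eq:W}
\mu_i^++\mu_i^-\ge W\triangleq\tfrac\alpha2b^{\gamma n},\quad i=1,\ldots,N.
\end{equation}

Suppose that $s=-1$ and $N\le c_0W/(4\eps)$. Put $p_i=c_0(\mu_i^+-\mu_i^-)$ and
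$p_{N+1}=0$, so that $\partial\cL/\partial u_i=p_i-p_{i+1}$. Let $i_0$ be the
last index in $\{0,\ldots,N\}$ with $u_{i_0}\le-1$. Then ($*$) applies to $u_i$
for all $i>i_0$, and summing gives
\begin{equation}\label{eq:flux}
p_i\le\eps N,\quad i>i_0.
\end{equation}
With \eqref{eq:W}, this yields $\mu_i^-\ge W/4$ for $i>i_0$. The slack of the
second constraint in \eqref{eq:tv} is $t_i+c_0D_i\ge2c_0D_i$. So \eqref{eq:comp}
gives $D_i\le2\eps/(c_0W)\le1/(2N)$ for $i>i_0$. Hence $u_N\le-1/2$. By
symmetry, $u_N\ge1/2$ when $s=1$. The output of agent $N$ thus reveals $s$,
which requires $N-1$ rounds.

Let $n\ge0$ be the largest integer with $b^n\le(\eps I)^{1/(1+\gamma)}$, and let
\[
N=\big\lfloor\min\{c_0W/(4\eps),\ I/(2b^n)\}\big\rfloor.
\]
Both entries of the minimum are at least $c\,(I^\gamma/\eps)^{1/(1+\gamma)}$
for a suitable $c>0$. This proves (b); if $N=0$, the bound is vacuous.

\smallskip
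\noindent\textbf{Proof of statement (c).} Replace \eqref{eq:tv} by
$c_1D_i^2-t_i\le0$, with $c_1=\alpha/16$ and multiplier $\mu_i$. Assumptions 1
and 2 still hold. The derivations of \eqref{eq:W} and \eqref{eq:flux} did not
use \eqref{eq:comp}. For $s=-1$ they now give $\mu_i\ge W$ and
$p_i\triangleq2c_1\mu_iD_i\le\eps N$ for $i>i_0$. If $N^2\le c_1W/\eps$, then
again $D_i\le1/(2N)$ for $i>i_0$, and $N-1$ rounds are needed. Choose the
largest $n$ with $b^n\le(\eps I^2)^{1/(2+\gamma)}$, and
\[
N=\big\lfloor\min\{\sqrt{c_1W/\eps},\ I/(2b^n)\}\big\rfloor.
\]
After decreasing $c$ if necessary, both entries are at least
$c\,(I^\gamma/\eps)^{1/(2+\gamma)}$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:path}}

Let $\varphi(x)=(3x-x^3)/2$ for $|x|\le1$, and
$\varphi(x)=\operatorname{sign}x$ otherwise. This function is nondecreasing,
with $\varphi'\le3/2$ and $\varphi'$ $3$-Lipschitz. Take
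\[
U=-\sum_ix_i,\qquad g_i=x_{i+1}-\varphi(x_i),\quad i<I,
\]
with $\cK_i=[-2,2]$ for $i\ge2$ and $\bx^0=(-2,\ldots,-2)$. In one instance
$\cK_1=\{-2\}$, and in the other $\cK_1=[-2,2]$. Both satisfy Assumption~1.

To check regularity on $\cX$, let $v(x)=\frac14-\frac12\min\{x^2,1\}$, which is
$1$-Lipschitz. Expanding shows that $\varphi'(x)v(x)-v(\varphi(x))$ equals
$(1+x^6)/8$ for $|x|\le1$, and it equals $1/4$ otherwise. Given $\bx\in\cX$, put
$z_i=x_i+v(x_i)$ if $x_i\ge-3/2$, and $z_i=x_i$ otherwise. Then $\bz\in\cK$. If
$g_i(\bx)\ge-\rho$, then $|x_{i+1}-\varphi(x_i)|\le\rho$, so $x_{i+1}>-3/2$.
Since $\varphi'$ vanishes below $-1$,
\begin{align*}
\nabla g_i(\bx)^T(\bz-\bx)&=v(x_{i+1})-\varphi'(x_i)v(x_i)\\
&\le\rho-\tfrac18=-\rho.
\end{align*}
This gives B1, and B2 follows from $|v|\le1/4$.

In the first instance, feasibility forces $x_i\le-1$ for all $i$. Consider an
$\eps$-KKT point of the second. We have $\partial\cL/\partial x_1\le-1$, so
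$x_1\ge2-\eps$. For $i\ge2$, feasibility gives $x_i\le1$, so \eqref{eq:stat}
gives $\partial\cL/\partial x_i\ge-\eps$. As $\varphi'\ge0$, it follows that
$\mu_{i-1}\ge1-\eps$. By \eqref{eq:comp}, $x_i\ge\varphi(x_{i-1})-1/9$. Since
$\varphi(3/4)-1/9>3/4$, induction gives $x_I\ge3/4$. The sign of $x_I$ therefore
reveals $\cK_1$, which requires $I-1$ rounds.\hfill$\blacksquare$

\end{document}
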